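# The Window Cost of Reordering a Hybrid Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid sequence models interleave windowed attention layers ($\mathtt T$) with recurrent layers ($\mathtt S$). Cooper et al. proved that an ordering with the wrong alternation pattern must pay with a much larger state, precision or window. We ask how large a window undoes the wrong ordering, and determine the exact exponent for every pair of orderings. To simulate all models of ordering $\tau$ with $B$-bit states, an ordering $A$ that lacks the alternation pattern of $\tau$ needs a window holding $2^{eB+O(\log B)}$ bits. The exponent $e\in\{2,3,\dots,\infty\}$ solves a simple partition problem on the recurrent layers. For instance, reducing $k$ alternating blocks to $j<k$ has exponent $\lceil k/j\rceil$. The simulation is exact at all input lengths, while below the threshold there is a task on which accuracy is close to chance. As a consequence, with logarithmic state and polynomial windows there are exactly six expressivity classes, and the three-layer ordering $\mathtt{TST}$ simulates every other ordering.

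## 1 Introduction

The designer of a hybrid model chooses an order for its attention and recurrent layers. Cooper et al. [4] showed that no choice is best: each ordering has a task that it solves with fewer resources than any other ordering of the same depth. Their strongest separation concerns a competitor that lacks the target's pattern of alternations. The target uses $O(\log m)$ bits of state and a window of about $m$. The competitor needs either $\Omega(m)$ bits of state or precision, or a window of $\Omega(m^{1/\epsilon})$.

The state penalty is exponential, but the window penalty is only polynomial, and raising its degree requires changing the task. This could be a weakness of the proof, or a larger window could really replace the missing layers. The second possibility seems unlikely at first. A recurrent layer carries information arbitrarily far, and a stack with fewer alternations has fewer chances to combine that information with the recent context.

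We show that **a larger window does replace missing alternations, and we compute the exchange rate.** Our results are as follows.

- **Three layers suffice.** Every hybrid is exactly simulated by a $\mathtt{TST}$ model. State and precision grow by a constant factor, and the window is independent of the input length.
- **Every pair of orderings has an exact exponent.** We determine the necessary window up to a factor $O(B^3)$, where $B$ is the number of state bits in a target layer. In terms of $B$, the lower bound of [4] is smaller than $2^{B/2}$. The true exponent is always at least $2B$, and it grows with the number of layers that must be merged.
- **One convolutional recurrent layer lies above the whole hierarchy.** A recurrent layer whose update reads a window simulates every ordering with no exponential cost. No fixed ordering simulates it cheaply in return.

Section 2 states these results and explains the ideas behind them. Appendix A discusses related work. Appendices B and C contain the proofs.

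## 2 The Exchange Rate between Ordering and Window

**Preliminaries and Notation.** We use the model of [4]. A layer maps a sequence of $P$-bit tokens to another such sequence, and $P$ is its *precision*. Inputs may have any length. At every layer, positions $t\le0$ hold a padding symbol $\diamond$. We write $x[s,t]$ for $x_s\cdots x_t$ and $x(s,t]$ for $x_{s+1}\cdots x_t$. Logarithms are binary.

**Transformer Layer.** A $\mathtt T$-layer with window $W$ outputs $f(x(t-W,t])$ at position $t$, for an arbitrary function $f$.

**State-Space Model Layer.** An $\mathtt S$-layer with $B$ bits has at most $2^B$ states. It updates $s_t=u(s_{t-1},x_t)$ from a fixed initial state and outputs a function of $s_t$.

A *profile* is a word over $\{\mathtt S,\mathtt T\}$, listing layers from input to output. The class $\mathcal M_A(B,P,W)$ consists of the models with profile $A$ and these per-layer budgets. We write $\preceq$ for the subsequence order. The *compression* $\mathrm{comp}(A)$ replaces each run of equal letters by one letter.

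Adjacent layers of the same type can be merged by adding their state bits or their windows [3, 4]. When $B\ge P$, a layer of either type can act as the identity. A model *simulates* another if their outputs agree at every position of every input, with shorter tokens padded by zeros.

### 2.1 The Window Exponent

Let $\tau$ be the target profile, and let $A$ be a profile with at least one $\mathtt T$-layer. There are unique $\alpha,\omega\in\{0,1\}$ and $j\ge0$ with
$$\mathrm{comp}(A)=\mathtt S^{\alpha}\,\mathtt T(\mathtt{ST})^j\,\mathtt S^{\omega}.$$

**Definition 1 (Window exponent).** Obtain $\tau^\circ$ from $\tau$ by deleting its leading $\mathtt S$-layers if $\alpha=1$, and its trailing $\mathtt S$-layers if $\omega=1$. Number the $\mathtt S$-layers of $\tau^\circ$ as $1,\dots,k$.

An interval of $[k]$ has *cost* $0$ if no $\mathtt T$-layer lies between its first and last member. Otherwise its cost is its cardinality.

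The exponent $e(\tau,A)$ is the minimum, over partitions of $[k]$ into at most $j$ intervals, of the largest cost of an interval. It is $0$ if $k=0$, and $\infty$ if $j=0<k$.

The exponent is never $1$. It is $0$ exactly when $\mathrm{comp}(\tau)\preceq A$, since both conditions say that $\tau^\circ$ has at most $j$ runs of $\mathtt S$-layers. Some other values are given below.

| Target $\tau$ | Simulator $A$ | $e(\tau,A)$ |
|---|---|---|
| $\mathtt{STS}$ | $\mathtt{TST}$ | $2$ |
| $\mathtt{TST}$ | $\mathtt{STS}$ | $\infty$ |
| $\mathtt T(\mathtt{ST})^k$ | $\mathtt T(\mathtt{ST})^j$, $1\le j<k$ | $\lceil k/j\rceil$ |
| $(\mathtt{SSST})^n$, $n\ge5$ | $(\mathtt{SSST})^{n-1}$ | $4$ |

**Theorem 1.** Let $\tau$ and $A$ have depth at most $D$, let $A$ contain a $\mathtt T$-layer, and put $e=e(\tau,A)$. Let $\epsilon\in(0,1/2)$. There are constants $K,C,c>0$, depending only on $D$ and $\epsilon$, such that the following hold whenever
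$$KB\le R\le m/K\qquad\text{and}\qquad m\le 2^{B/3}.\tag{1}$$

1. **(Completeness)** Suppose $e<\infty$. Every model in $\mathcal M_\tau(B,B,m)$ is simulated by a model in $\mathcal M_A(R,R,W)$, where $W\le Dm$ if $e=0$, and otherwise
$$W\le C\,B^3\,2^{eB}/R.$$

2. **(Soundness)** Suppose $e>0$ and
$$W\le c\,2^{eB}/R,$$
which allows every finite $W$ when $e=\infty$. There are a binary task and an input distribution such that a model in $\mathcal M_\tau(B,B,m)$ has accuracy $1$, while every model in $\mathcal M_A(R,R,W)$ has accuracy at most $1/2+\epsilon$. This holds even if the maps of the latter model may depend on the position.

The product $RW$ is the number of bits in one attention cache. The theorem says that the cache needed to repair a wrong ordering has $2^{eB+O(\log B)}$ bits. Within the range (1), giving the simulator more recurrent state does not lower this exponent.

The regime studied in [4] is $B=\gamma\log m$ for a constant $\gamma$. For $\gamma\ge3$, $R=KB$ and $0<e<\infty$, the optimal window is $m^{e\gamma}$ up to logarithmic factors. So when $\mathtt{TST}\preceq A$, the polynomial window separation of [4] cannot be made superpolynomial, however long the inputs are.

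**Warm Up: Simulating $\mathtt{STS}$ by $\mathtt{TST}$.** Record the second recurrent state of the target now, and the first recurrent state one window ago. This pair has $q=2^{2B}$ possible values, and its next value depends only on its current value and the recent input.

Cut the input into blocks of length about $q$. The simulator's first layer does not know the pair. It can still compute the effect of a block on all $q$ values, and transmit that table during the next block. The recurrent layer keeps only the entry it needs, so it always knows a slightly outdated value of the pair. The last layer replays the input from that point.

The obstacle is that the first layer has no clock, so it must find block boundaries from the content of the input. On a stretch with a short period this is impossible. We use a local marking rule that places boundaries everywhere else. On periodic stretches the recurrent layer counts periods modulo a cycle length, and catches up afterwards by repeated squaring.

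**Why the Whole Table Is Needed.** We use the sequential function composition task of [4], with keys $z_i=H_i(z_{i-1},x_i)$, and make two changes.

First, a key is spread over $e$ recurrent layers, although the attention layer that evaluates $H_i$ may lie above only one of them. The input repeats $x_i$ once for each guess of the other $e-1$ coordinates, and the recurrent layers recognize the correct guess. This takes about $2^{(e-1)B}$ repetitions, too few to transmit a table with $2^{eB}$ entries.

Second, we replace the list argument of [4] by a concentration argument. It shows that transmitting a small constant fraction of a bit per key is useless.

### 2.2 Consequences for the Hierarchy of Orderings

Let $\mathcal C_A$ be the class of families $(f_m)$ of sequence maps computed, on inputs of all lengths, by models in $\mathcal M_A(O(\log m),O(\log m),m^{O(1)})$.

**Theorem 2 (Six classes).** The nonempty profiles define exactly six classes:
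$$\mathcal C_{\mathtt S},\ \mathcal C_{\mathtt T}\ \subsetneq\ \mathcal C_{\mathtt{ST}},\ \mathcal C_{\mathtt{TS}}\ \subsetneq\ \mathcal C_{\mathtt{STS}}\ \subsetneq\ \mathcal C_{\mathtt{TST}}.$$
Classes separated by a comma are incomparable. Every profile $A$ with $\mathtt{TST}\preceq A$ has $\mathcal C_A=\mathcal C_{\mathtt{TST}}$.

To model the convolution in a Mamba block, Cooper et al. also define the *$\mathtt S_\kappa$-layer*. It updates $c_t=\mu(c_{t-1},x[t-\kappa,t])$ and outputs $\psi(c_t,x[t-\kappa,t])$. With a long convolution, this layer supplies the missing exponent $1$.

**Theorem 3 (Convolutional recurrence).**

1. If $\tau$ has depth at most $D$, every model in $\mathcal M_\tau(B,B,m)$ is a single $\mathtt S_{Dm}$-layer with $DB$ recurrent bits.
2. Suppose $\mathtt{TST}\preceq A$. Replace $\mathcal M_\tau(B,B,m)$ in Theorem 1 by the class of single $\mathtt S_{m-1}$-layers with $B$ recurrent bits and precision $B$. Then both parts of that theorem hold with $e=1$.

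Thus, for simulating this one layer, no fixed depth achieves a better exponent than $\mathtt{TST}$.

## 3 Conclusion

We determined the window that one layer ordering needs to simulate another, up to a factor $O(B^3)$. The price is polynomial in the number of recurrent states whenever the simulator contains $\mathtt{TST}$. For logarithmic states this collapses the hierarchy of orderings. For states of thousands of bits, the same theorem says that no feasible window compensates for a missing alternation in the worst case.

As in [4], layers are arbitrary functions subject to memory limits, and the hard tasks use random tables. We make no claim about what training finds. It remains open to obtain the same exponents with explicit tasks, and to determine them for standard attention and linear recurrences.

**AI use statement.** This paper was written by an AI system. Its proofs have not been independently verified.

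## References

1. B. Awerbuch, A. Goldberg, M. Luby, S. Plotkin. Network decomposition and locality in distributed computation. FOCS, 1989.
2. L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. FOCS, 2025.
3. J. Cooper, I. Diakonikolas, M. Ma, F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859, 2026.
4. J. Cooper, M. Ma, J. Mo, S. Qiu, N. Bastian, I. Diakonikolas, F. Sala. The effect of layer ordering in hybrid architectures. arXiv:2610.18104, 2026.
5. Y. Eitan, G. Yehudai, H. Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.
6. N. Fine, H. Wilf. Uniqueness theorems for periodic functions. Proc. AMS, 1965.
7. D. Kempa, T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. STOC, 2019.
8. W. Krieger. On the subsystems of topological Markov chains. Ergodic Theory Dynam. Systems, 1982.
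9. R. Ladner, M. Fischer. Parallel prefix computation. J. ACM, 1980.
10. N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.
11. B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.
12. W. Merrill et al. Olmo Hybrid: from theory to practice and back. arXiv:2604.03444, 2026.
13. P. B. Miltersen. The bit probe complexity measure revisited. STACS, 1993.
14. X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.
15. N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

## A Related Work

**Theory of Hybrid Models.** The closest work is [4], which builds on the separation of hybrids from pure models in [3]. We take from [4] the layer definitions, the composition task with blank gaps, and the device of recording recurrent states at staggered times. Its wrong-ordering bound uses $m^{2\lfloor1/\epsilon\rfloor+6}$ keys to exclude windows of order $m^{1/\epsilon}$, and it gives no simulation by a wrong ordering. It also proves constant-factor separations when $\mathrm{comp}(\tau)\preceq A$, which we do not study.

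Merrill et al. [12] separate hybrids with full attention from pure models, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, and ask what further alternations contribute in that setting. Lower bounds through function composition are known for Transformers [2], hybrids with full attention [14], multi-layer SSMs [15], and blocks sharing a cache [5]. These concern depth, width or retrieval hops.

**Techniques.** Summarizing a block by its transition function is classical [9], and underlies Transformer simulations of automata [11]. Lemma 2 is a quantitative form of Krieger's marker lemma [8], closely related to synchronizing sets [7]. Its proof combines Linial's colour reduction [10] with the ruling sets of [1]. Lemma 4 is a counting argument in the tradition of non-explicit data structure lower bounds [13].

## B Proving Theorem 1

### B.1 Completeness

We first turn a stack into one $\mathtt S_\kappa$-layer, and then simulate that layer by $\mathtt{TST}$.

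**Lemma 1.** A stack whose $\mathtt T$-layers have windows $W_1,W_2,\dots$ is an $\mathtt S_\kappa$-layer with $\kappa=\sum_i(W_i-1)$. Its state space is the product of the state spaces in the stack.

*Proof.* Let $d_\ell$ be the sum of $W_i-1$ over the $\mathtt T$-layers strictly after layer $\ell$, so $d_0=\kappa$. Let $c_t$ list the state of each $\mathtt S$-layer $\ell$ at time $t-d_\ell$. States at nonpositive times are initial states.

We claim that $c_{t-1}$ and $x[t-\kappa,t]$ determine the outputs of layer $\ell$ on $[t-d_\ell,t]$. Use induction on $\ell$. A $\mathtt T$-layer needs exactly its inputs on $[t-d_{\ell-1},t]$. For an $\mathtt S$-layer we have $d_{\ell-1}=d_\ell$, and we run it from its recorded state at time $t-1-d_\ell$. This run also produces its component of $c_t$. Nonpositive positions are recognized by the padding.

Hence $c_t$ is a function of $c_{t-1}$ and $x[t-\kappa,t]$. Starting each run one step later shows that the final output is a function of $c_t$ and $x[t-\kappa,t]$. ∎

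Fix $n\ge1$ and a finite alphabet $\Omega$ with at least two letters. Call a position $t$ of a bi-infinite word $g$ *periodic* if $g[t-n,t+n]$ has a period of at most $n$.

**Lemma 2 (Markers).** There are an integer $\rho$ with $n\le\rho=O(n\log(2n\log|\Omega|))$ and a rule deciding from $g[t-\rho,t+\rho]$ whether to *mark* $t$, such that:

- distinct marks are more than $n$ apart, and no mark is periodic;
- every nonperiodic position is within distance $\rho$ of a mark.

*Proof.* Call two nonperiodic positions neighbours if they are at distance between $1$ and $n$. Neighbours $t,t'$ have different words $g[t-n,t+n]$ and $g[t'-n,t'+n]$, since equality would give these words the period $|t-t'|$.

Encode the word at $t$ in $\ell=(2n+1)\lceil\log|\Omega|\rceil$ bits. Use these as the coefficients of a polynomial $f_t$ over a prime field $\mathbb F$ with $2n\ell<|\mathbb F|\le4n\ell$. Position $t$ has at most $2n$ neighbours, and each of their polynomials agrees with $f_t$ at fewer than $\ell$ points. Let $a$ be the least point where $f_t$ differs from all of them, and give $t$ the colour $(a,f_t(a))$. Neighbours get different colours. A colour has $h=O(\log(n\ell))$ bits and depends only on $g[t-2n,t+2n]$.

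Start with all nonperiodic positions alive. In round $i=1,\dots,h$, remove every live position whose $i$th colour bit is $1$ and that has a live neighbour whose $i$th bit is $0$. Mark the survivors.

Two neighbours cannot both survive a round in which their bits differ. A removed position has a neighbour that survives that round, so every nonperiodic position is within $hn$ of a mark. Each round increases the radius of dependence by $n$. Take $\rho=(h+2)n$. ∎

**Lemma 3 (Three layers).** There is an absolute constant $K_0$ with the following property. Consider an $\mathtt S_\kappa$-layer with $q$ states and precision $P$, and let $K_0(P+\log q)\le R\le q$. The layer is simulated by a model in $\mathcal M_{\mathtt{TST}}(R,R,W)$ with
$$W=\kappa+O\big(q\log^3q\,/R\big).$$

*Proof.* Let $Q$ be the state space. Put $g_t=\mu(\cdot,x[t-\kappa,t])\in Q^Q$ for $t\ge1$. For $t\le0$, put $g_t=\mathrm{id}$ and $c_t=c_0$. Then $c_t=g_t(c_{t-1})$ for all $t$. For the analysis, extend the input arbitrarily to the right.

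The first two simulating layers pass $x_t$ along in a separate field. It therefore suffices to let the third layer compute $c_t$.

The first layer will send *packets* of $O(q\log q)$ entries, each of $\lceil3\log q\rceil$ bits. Using half of each token for entries, a packet takes $n=O(q\log^2q/R)$ positions. Apply Lemma 2 to $g$ with this $n$ and $\Omega=Q^Q$. Then $\rho=O(n\log q)$. For large $K_0$ we have $4\rho<q^3$, so all the numbers sent below fit in an entry.

**Gaps.** Call a position *far* if it is more than $\rho$ from every mark. Far positions are periodic.

The theorem of Fine and Wilf [6] says that a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. The words $g[t-n,t+n]$ at consecutive far positions overlap in $2n$ letters, so their least periods are equal. Thus each maximal interval of far positions has one least period $p\le n$, and $g$ has period $p$ on this interval extended by $n$ on both sides.

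Call a far position $s$ *aligned* if $g(s,s+p]$ is lexicographically least among its cyclic shifts. These shifts are distinct because $p$ is minimal. So the aligned positions of the interval form one residue class modulo $p$. Let $V:Q\to Q$ be the composition of the maps over one aligned period.

The gap between consecutive marks $a<b$ is *short* if $b-a\le4\rho$, and *long* otherwise.

- For a short gap, set $a^+=b^-=b$, $p=1$ and $V=\mathrm{id}$.
- A long gap contains at least $2\rho$ far positions. Let $a^+$ and $b^-$ be its first and last aligned positions.

In both cases $a^+\le b^-$ and
$$c_{b^-}=V^{(b^--a^+)/p}(c_{a^+}).\tag{2}$$

The half-lines before the first mark and after the last mark, if there is one, are treated as long gaps. Positions $t\le-n$ are periodic, so all marks exceed $-n$. The initial far interval has period $1$ and consists of identity maps. The state throughout it is $c_0$.

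**The first layer.** The packet of a mark $b$ lists, in this order:

1. the offsets $b-b^-\le2\rho$ and $b^+-b\le4\rho$, and the period of the gap after $b$;
2. the tables of $V^{2^i}$ for all $i\ge0$ with $2^i<2q$, where $V$ belongs to the gap before $b$;
3. the table of $U=g_{b^+}\circ\cdots\circ g_{b^-+1}$;
4. the table of $\lambda$, where $\lambda(c)$ is the length of the cycle that $c$ eventually enters under the map $V$ of the gap after $b$.

All of this is determined by $g[b-5\rho,b+5\rho]$. The layer sends it at the $n$ positions starting at $b+5\rho$, and flags the first token, which contains item 1. These positions are positive. Packets do not overlap, because marks are more than $n$ apart. A window of $\kappa+11\rho+1$ suffices.

**The recurrent layer.** Let $a$ be the last mark whose packet is complete at time $t$, and call $t-a^+$ its *age*. The layer keeps a *checkpoint* consisting of:

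- the state $c_{a^+}$, the period $p$ of the gap after $a$, and $\lambda=\lambda(c_{a^+})$;
- the age modulo $p\lambda$, and the minimum of the age and $qn+20\rho$.

This takes $O(\log q)$ bits, and both counters can be advanced at each step. Let $V$ be the map of the gap after $a$. We use the following fact twice.

> $(\ast)$ Suppose $0\le d\le20\rho$ and $t-d=a^++Np$ for an integer $N\ge0$. The checkpoint and $d$ determine an integer $0\le N'<2q$ with $V^{N'}(c_{a^+})=V^N(c_{a^+})$.

To see this, note that the first counter gives $N$ modulo $\lambda$. The second counter either gives $N$ exactly, or is saturated, in which case $N\ge q$. If $N<q$, take $N'=N$. Otherwise take the $N'\in[q,q+\lambda)$ congruent to $N$ modulo $\lambda$. This is correct because every orbit reaches its cycle within $q$ steps.

When the packet of the next mark $b$ starts, the layer applies $(\ast)$ with $d=5\rho+b-b^-$. As the tables pass, it applies to $c_{a^+}$ the powers $V^{2^i}$ selected by the binary digits of $N'$. By (2), the result is $c_{b^-}$. For the first mark it uses $c_{b^-}=c_0$ instead. It then looks up $c_{b^+}=U(c_{b^-})$ and $\lambda(c_{b^+})$.

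Each lookup index is known before its table begins. So a position counter and a constant number of $O(\log q)$-bit registers suffice. The old checkpoint is maintained until the packet ends. It is then replaced by the new one, whose age is $5\rho+n-1-(b^+-b)$. The layer outputs its whole state, which has $P+O(\log q)\le R$ bits.

**The last layer.** With window $\kappa+11\rho+1$, this layer knows the checkpoint and $g[t-11\rho,t]$. It only needs to find $c_s$ for some $s\in[t-10\rho,t]$ with $t-s$ known, and then apply $g_{s+1},\dots,g_t$.

Let $b$ be the first mark whose packet is incomplete, or $\infty$ if there is none. Then $b>t-6\rho$. There are three cases.

- There is no checkpoint yet. Then $t-7\rho$ lies in the initial far interval, so $c_{t-7\rho}=c_0$.
- The age is at most $10\rho$. Take $s=a^+$.
- The age exceeds $10\rho$. Then $b-a>4\rho$, so the gap is long and all of $[a^+,t-7\rho]$ is far. Let $s$ be the last aligned position in this range. The age modulo $p$ determines $t-s\le8\rho$. The layer reads $V$ from $g(s-p,s]$ and obtains $c_s$ from $(\ast)$.

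In each case the layer outputs $\psi(c_t,x[t-\kappa,t])$. Finally, $\rho=O(q\log^3q/R)$. ∎

*Proof of Theorem 1, part 1.* Merge the deleted leading $\mathtt S$-layers of $\tau$ into one layer, and likewise the deleted trailing ones. If $k=0$, what remains merges into one $\mathtt T$-layer.

Otherwise take an optimal partition of $[k]$, and cut $\tau^\circ$ into consecutive pieces, one for each interval.

A piece of cost $0$ has the form $\mathtt T^*\mathtt S^*\mathtt T^*$, and becomes $\mathtt{TST}$ by merging layers and inserting identities. Any other piece has at most $e$ recurrent layers. By Lemma 1 it is an $\mathtt S_\kappa$-layer with $\kappa\le Dm$ and, after adding unused states, $q=2^{eB}$. By (1), Lemma 3 applies and $m\le q/R$. So this piece is simulated by $\mathtt{TST}$ with window $O(B^32^{eB}/R)$.

Concatenate the pieces and merge adjacent $\mathtt T$-layers. The resulting profile is a subsequence of $\mathrm{comp}(A)$, and identity layers extend it to $A$. If $e=0$, only merging was used, so all windows are at most $Dm$. ∎

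### B.2 Soundness

Say that a random variable $Z$ in a finite set is *$\eta$-hidden from $Y$* if the law of $(Y,Z)$ is within total variation distance $\eta$ of $\nu\times\mathrm{Unif}$ for some law $\nu$. In that case, no function of $Y$ predicts a balanced bit of $Z$ with probability above $1/2+\eta$.

The next lemma handles one stage of the task. The encoder $E_c$ represents the layers that do not know the key. The decoder $\phi$ represents the next recurrent layer, which may know it.

**Lemma 4.** Let $\mathcal K,\mathcal K',\Gamma$ be finite sets, and let $\mathcal D$ be a set of maps $\{0,1\}^n\times\{0,1\}^s\to\Gamma$. Suppose
$$s+2^{-n}\big(|\mathcal K|\log|\mathcal D|+|\Gamma||\mathcal K'|\big)\le\delta^2|\mathcal K|.\tag{3}$$
Then there is $H:\mathcal K\times\{0,1\}^n\to\mathcal K'$ with the following property.

Let $(c,z,\phi)$ be finitely supported random variables with $z\in\mathcal K$ and $\phi\in\mathcal D$. Let $x$ be uniform on $\{0,1\}^n$ and independent of them. For each value of $c$, let $E_c:\{0,1\}^n\to\{0,1\}^s$ be arbitrary. If $z$ is $\eta$-hidden from $c$, then $H(z,x)$ is $(\eta+\delta)$-hidden from $\phi(x,E_c(x))$.

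*Proof.* Choose the entries of $H$ independently and uniformly. Fix an encoder $E$, a table of decoders $(\phi_z)_{z\in\mathcal K}$, and a test set $\mathcal T\subseteq\Gamma\times\mathcal K'$. The $|\mathcal K|2^n$ indicators
$$\mathbf 1\big[\big(\phi_z(x,E(x)),H(z,x)\big)\in\mathcal T\big]$$
are independent. The mean of their average is the probability of $\mathcal T$ when $z,x$ are uniform and $H(z,x)$ is replaced by an independent uniform value. By Hoeffding's inequality, the average exceeds its mean by more than $\delta$ with probability at most $\exp(-2\delta^2|\mathcal K|2^n)$.

The number of choices of $E$, $(\phi_z)$ and $\mathcal T$ is
$$2^{s2^n}\,|\mathcal D|^{|\mathcal K|}\,2^{|\Gamma||\mathcal K'|}\le2^{\delta^2|\mathcal K|2^n}.$$
By a union bound, some $H$ has no such deviation. For this $H$, for every $E$ and $(\phi_z)$, and for independent uniform $z,x$, the value $H(z,x)$ is $\delta$-hidden from $\phi_z(x,E(x))$.

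Now consider $(c,z,\phi)$. Replace the law of $(c,z)$ by $\nu\times\mathrm{Unif}$, keeping the conditional law of $\phi$ given $(c,z)$, which we define arbitrarily on null pairs. This changes the joint law by at most $\eta$.

Under the new law, we can sample $c$, then a decoder $\phi_z$ for every possible key, and only then $z$ and $x$. Conditional on $c$ and the table, the previous conclusion applies. Being $\delta$-hidden is preserved under mixtures, which proves the lemma. ∎

**Choosing the layers.** Assume $e>0$, so that $k\ge1$, and set $\ell_0=1$. If $j\ge1$, then $2\le e<\infty$. For $i=1,\dots,j$, let $\ell_i\le k$ be the least index such that $[\ell_{i-1},\ell_i]$ has cost at least $e$.

This index exists. Otherwise the intervals $[\ell_0,\ell_1),\dots,[\ell_{i-2},\ell_{i-1}),[\ell_{i-1},k]$ would partition $[k]$ into $i\le j$ intervals of cost less than $e$. By the definition of cost,
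$$\ell_i\ge\ell_{i-1}+e-1,\quad\text{and a }\mathtt T\text{-layer lies between }\ell_{i-1}\text{ and }\ell_i.\tag{4}$$

If $j=0$, which is the case $e=\infty$, the construction below has no middle stages and never uses $e$.

**Definition 2 (Composition with guessed keys).** Let $r=B-B_1$, where $B_1$ is a constant depending on $D$ that is fixed in Lemma 5. Put $N=2^r$, $n=\lfloor KR/2\rfloor$ and $w=DW$. The key spaces are
$$\mathcal K_i=(\{0,1\}^r)^e\quad(0\le i<j),\qquad\mathcal K_j=\{0,1\}^r.$$

Draw $x_0,\dots,x_{j+1}\in\{0,1\}^n$ independently and uniformly. If $\alpha=0$, draw an independent uniform key $z_0\in\mathcal K_0$. If $\alpha=1$, let $z_0=H_0(x_0)$. Put $z_i=H_i(z_{i-1},x_i)\in\mathcal K_i$ for $1\le i\le j$. The answer is the first bit of $z_j$ if $\omega=0$, and the bit $H_{j+1}(z_j,x_{j+1})$ if $\omega=1$. The functions $H_i$ are chosen in Lemma 6.

The input consists of stages $0,\dots,j+1$, with $(j+1)w$ blank tokens between consecutive stages. A stage consists of *frames*, and a frame consists of *slots*. Each token carries one data bit. An empty slot holds zeros.

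- **Stage $0$** is one frame. If $\alpha=0$, it is a *write slot* containing $z_0$. If $\alpha=1$, it is $x_0$ followed by an empty write slot for $z_0$.
- **Stage $i\in[j]$** has one frame for each guess $y=(y_2,\dots,y_e)\in(\{0,1\}^r)^{e-1}$, in a fixed order. The frame consists of $x_i$, an empty *read slot* of length $r$, the slots $y_2,\dots,y_e$, and an empty write slot for $z_i$.
- **Stage $j+1$** is a single answer position if $\omega=0$. If $\omega=1$, it consists of $x_{j+1}$, an empty read slot, and an answer position.

Each token also has a *miss bit*, which is $0$ in the input, and a fixed tag. The tag names the stage and slot, and indicates frame boundaries. Tokens thus have $O_D(1)$ bits. By (1), each frame has length at most $n+2DB\le m$.

**Lemma 5.** For every choice of the functions $H_i$, a model in $\mathcal M_\tau(B,B,m)$ solves this task exactly.

*Proof.* Each layer copies every field that it is not told to change. Each $\mathtt S$-layer of $\tau^\circ$ stores its output token, two flags, and an $r$-bit cyclic shift register. This fits in $B$ bits for a suitable $B_1$. During a slot of length $r$, a layer can emit, compare or load its register one bit at a time. Emitting or comparing rotates the register back to where it started. We split write slots into one tagged part per key coordinate.

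We maintain the invariant that, after stage $i$, the coordinates of $z_i$ are held by the $\mathtt S$-layers $\ell_i,\ell_i+1,\dots$. Call these the *receivers* of stage $i$. They exist by (4).

In stage $0$, the receivers load the write slot. If $\alpha=1$, then $\tau^\circ$ begins with a $\mathtt T$-layer, which first fills that slot with $H_0(x_0)$.

In stage $i\in[j]$, write $z_{i-1}=(z^1,\dots,z^e)$. The following happens in each frame.

1. Layer $\ell_{i-1}$ emits $z^1$ into the read slot.
2. The $\mathtt T$-layer given by (4) fills the write slot with $H_i((z^1,y),x_i)$.
3. For $2\le h\le e$, layer $\ell_{i-1}+h-1$ compares its register with $y_h$, and sets the miss bit at each disagreement.
4. A receiver loads its part of the write slot if no miss has occurred in this frame and it has not yet loaded in this stage. Its two flags record these conditions.

By (4), every receiver is above the $\mathtt T$-layer of step 2, and at or above every comparing layer. It therefore sees the written value and all the misses. No register changes its value before the frame with $y=(z^2,\dots,z^e)$. In that frame all receivers load $z_i$, and they ignore the later frames. This remains true if layer $\ell_i$ both compares and receives, because the comparison precedes the write slot.

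In the last stage, layer $\ell_j$ emits the answer if $\omega=0$. If $\omega=1$, it emits $z_j$ into the read slot. In that case $\tau^\circ$ ends with a $\mathtt T$-layer, which evaluates $H_{j+1}$. ∎

**Lemma 6.** Under the hypotheses of part 2 of Theorem 1, the functions $H_i$ can be chosen so that every model in $\mathcal M_A(R,R,W)$, even with position-dependent maps, has accuracy at most $1/2+\epsilon$.

*Proof.* Merge the runs of the competing model to obtain layers
$$\mathtt S_0\,\mathtt T_0\,\mathtt S_1\,\mathtt T_1\cdots\mathtt S_j\,\mathtt T_j\,\mathtt S_{j+1}.$$
Here $\mathtt S_0$ is absent if $\alpha=0$, and $\mathtt S_{j+1}$ is absent if $\omega=0$. States have at most $DR$ bits, tokens have $R$ bits, and windows are at most $w$.

Let $v_i$ be the last position of stage $i$. For $i\le j$, let the record $C_i$ list the state of $\mathtt S_h$ at time $v_i+hw$, for each $h\le i$. Induction on $h$ gives the following.

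> $(\ast\ast)$ For $h\le i$, the record $C_i$ and the input after $v_i$ causally determine the states of $\mathtt S_h$ from time $v_i+hw$ on, and the outputs of $\mathtt T_h$ after time $v_i+(h+1)w$.

Put $\delta=\epsilon/(j+2)$. We choose the $H_i$ so that $z_i$ is $(i+1)\delta$-hidden from $C_i$, for every competing model. Each step uses Lemma 4. Its decoder class ranges over all position-dependent automata with $2^{DR}$ states and $R$-bit input tokens, and over all start states. The resulting $H_i$ is therefore independent of the competing model. We check condition (3) at the end.

**Stage $0$.** If $\alpha=0$, then $C_0$ is empty and $z_0$ is uniform. If $\alpha=1$, then $C_0$ is obtained by running an automaton on the frame determined by $x_0$. Apply Lemma 4 with $|\mathcal K|=1$ and $s=0$.

**Stage $i\in[j]$.** Let $c=C_{i-1}$. The input on $(v_{i-1},v_i+iw]$ depends only on $x_i$, and stage $i$ starts after $v_{i-1}+iw$. By $(\ast\ast)$, the following data are a function $E_c(x_i)$:

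- all components of $C_i$ except the state of $\mathtt S_i$;
- the outputs of $\mathtt T_{i-1}$ from the start of stage $i$ through time $v_i+iw$.

Their total length in bits is
$$s\le D^2R+\big(N^{e-1}m+D^2W\big)R.\tag{5}$$

Let the decoder $\phi$ copy the listed components and run $\mathtt S_i$ on the listed tokens, starting from the actual state of $\mathtt S_i$ just before the stage. Its output is $C_i$. The triple $(c,z_{i-1},\phi)$ depends only on earlier stages, so it is independent of $x_i$. Lemma 4 with $\mathcal K=\mathcal K_{i-1}$ shows that $z_i$ is $(i+1)\delta$-hidden from $C_i$.

**The last stage.** If $\omega=0$, then by $(\ast\ast)$ the final output is a function of $C_j$. It predicts the first bit of $z_j$ with probability at most $1/2+\epsilon$.

If $\omega=1$, the outputs of $\mathtt T_j$ during the last frame are a function of $C_j$ and $x_{j+1}$, and have $s\le mR$ bits. Apply Lemma 4 with $\mathcal K=\mathcal K_j$ and $\mathcal K'=\{0,1\}$, using $\mathtt S_{j+1}$ as the decoder. The answer is then $\epsilon$-hidden from the final state, which gives the same bound.

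**Checking (3).** In each application, the automaton runs for $L=2^{O(B)}$ steps. Hence
$$\log|\mathcal D|\le DR\,\big(1+L\,2^{(D+1)R}\big)=2^{O(R)}.$$
The sizes $|\mathcal K|$, $|\mathcal K'|$ and $|\Gamma|$ are also $2^{O(R)}$, with all implied constants depending only on $D$. Since $n=\lfloor KR/2\rfloor$, the second term of (3) is at most $\delta^2/2$ when $K$ is large. It remains to check that $s\le\delta^2|\mathcal K|/2$.

In stage $0$ we have $s=0$. For the other stages, (1) gives $mR\le2^{2B/3}$, and it forces $B$ and $m$ to be large when $K$ is large. So we may assume $mR\le\delta^2N/8$ and $D^2\le m$. This settles the last stage, where $|\mathcal K|=N$. In a middle stage, $|\mathcal K|=N^e$, and (5) gives
$$s\le\delta^2N^e/4+D^2WR.$$
Since $2^{eB}\le2^{DB_1}N^e$, the last term is at most $\delta^2N^e/4$ when the constant $c$ of Theorem 1 is small enough.

Only the middle stages restrict $W$. When $j=0$, the proof therefore holds for every $W$. ∎

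*Proof of Theorem 1, part 2.* Use the task of Definition 2, with the functions from Lemma 6 and the target model from Lemma 5. ∎

## C Omitted Details in Section 2.2

*Proof of Theorem 2.* Let $A$ contain a $\mathtt T$-layer. We claim that $\mathcal C_\tau\subseteq\mathcal C_A$ if and only if $e(\tau,A)<\infty$.

Suppose the exponent is finite, and take a family in $\mathcal C_\tau$. Enlarge its window to a polynomial $m'\ge m$. Enlarge its state and precision to a common $B=O(\log m)$ with $B\ge3\log m'$. For large $m$, completeness applies with $R=KB$ and gives a polynomial window. The finitely many remaining values of $m$ are covered by enlarging their budgets until (1) holds.

Suppose the exponent is infinite. Apply soundness with $B=\lceil3\log m\rceil$, $R=\lfloor m/K\rfloor$ and $W=2^m$. The target models define a family in $\mathcal C_\tau\setminus\mathcal C_A$. This proves the claim.

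If $\mathtt{TST}\preceq A$, then $j\ge1$, so $e(\tau,A)$ is finite for every $\tau$. All these profiles therefore define the same, largest class.

Any other nonempty profile compresses to $\mathtt S$, $\mathtt T$, $\mathtt{ST}$, $\mathtt{TS}$ or $\mathtt{STS}$, and compression does not change the class. For the last four we have $j=0$, so $e(\tau,A)$ is finite exactly when $\mathrm{comp}(\tau)\preceq A$. Finally, delaying a bit stream by $m$ positions is in $\mathcal C_{\mathtt T}$ but requires $m$ recurrent bits, so $\mathcal C_{\mathtt T}\not\subseteq\mathcal C_{\mathtt S}$. These facts give all the stated relations. ∎

*Proof of Theorem 3.* Part 1 is Lemma 1. For part 2, completeness follows from Lemma 3 with $q=2^B$, since (1) gives $m\le2^B/R$.

For soundness, use Definition 2 with $e=1$. Every key then has one coordinate, and every stage has one frame. A single $\mathtt S_{m-1}$-layer solves the task. It keeps the current key as its state, and at the last position of each frame it sees the entire frame and computes the next key or the answer.

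The proof of Lemma 6 refers only to the input distribution and the competing model, and does not use $e\ge2$. It therefore applies unchanged. ∎
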